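# Too many rotations provably prevent harmless interpolation in ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmenting a training set with rotated copies is meant to help a network generalize. With noisy labels, however, Aerni et al. (2023) observed that it makes interpolation harmful, and they left open whether such a transition can be proved for models that learn features. This paper proves it for two-layer ReLU networks of minimum weight norm. An input consists of $p$ low frequencies, which determine the label, and a $d$-dimensional random texture. With $n$ samples and $k$ rotations of each, the worst-case excess risk is at least

$$(nk)^{-1/2}+\min\{k^{(p-1)/2}/n,\,1\}+nk/d$$

up to logarithmic factors. For large $d$, there is a phase transition at $k=n^{1/p}$. Below it, no amount of weight decay improves the rate. At the threshold, the interpolating network is minimax optimal up to logarithms. Above it, interpolation is polynomially worse than weight decay. We prove a matching upper bound in squared error on a range of $k$ that extends past the threshold and, for invariant minimizers, in absolute error for all polynomial $k$.

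## 1 Introduction

Overparameterized models can fit noisy labels exactly and still predict as well as their regularized counterparts. This is known as *harmless interpolation* (Muthukumar et al., 2020) or *benign overfitting* (Bartlett et al., 2020). Building on Donhauser et al. (2022), Aerni et al. (2023) argue that it depends on the strength of the inductive bias. They prove a phase transition for convolutional kernels as the filter size varies. They also find a transition experimentally in networks trained on $k$ rotated copies of each image. More rotations help an early-stopped network, but they open a gap between that network and the interpolating one.

Their theory covers neither rotations nor feature learning, and they name the latter as future work. The obstacle is that a minimum-norm network has no closed form. Moreover, one neuron can represent part of the signal and memorize part of the noise at the same time, at a cost below the sum of the two separate costs.

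In this paper, we overcome this obstacle in a model of the rotation experiment. We study global minimizers of the weight norm among two-layer ReLU networks of arbitrary width, with both layers trained. In particular,

- we determine the risk of the interpolating network as a function of $n$, $k$ and the input dimension (Theorem 1);
- we show that interpolation is harmless for $k\ll n^{1/p}$, minimax optimal at $k=n^{1/p}$, and harmful for $k\gg n^{1/p}$, where weight decay attains the optimal rate only by raising the training error to the noise level (Theorem 2);
- we show that no kernel method attains the rates of the harmless phase (Proposition 1).

The mechanism is a competition between two ways of memorizing a wrong label. The network can store the label in the texture of the image, which hardly affects test predictions. It can also store the label in the content, which does affect them. Each rotation presents a new texture, so augmentation raises the cost of the first option by a factor $\sqrt k$. Eventually the second option becomes cheaper.

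## 2 Related work

We compare our results with three lines of research.

**Interpolation in linear models.** Many weak "junk" coordinates can absorb noise and regularize the remaining coordinates (Zhou et al., 2020; Koehler et al., 2021). Barzilai & Shamir (2026) develop this split for general norms and sub-Gaussian inputs. Our content and texture model borrows this idea, but the predictors in those works are linear in a fixed set of features.

**Interpolation with neural networks.** Frei et al. (2022) and Cao et al. (2022) prove benign overfitting for classification with a linear signal and nearly orthogonal noise. Joshi et al. (2024) analyze minimum-norm ReLU regression in one dimension, where it is inconsistent. Haas et al. (2023) obtain optimal rates with spiky activations in the kernel regime. For explicitly regularized ReLU networks, Parhi & Nowak (2023) and Yang & Zhou (2024) prove near-minimax rates. The latter ask, in fixed dimension, what happens for minimum-norm interpolators. To our knowledge, no earlier work gives matching polynomial rates or minimax optimality for such interpolators under constant label noise.

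**Augmentation and invariance.** Mei et al. (2021) and Tahmasebi et al. (2026) quantify the gain from invariance with fixed features. In linear regression, augmentation moves the double descent peak to $d\approx nk$ (Huang et al., 2022; Lin et al., 2024). That effect corresponds to our term $nk/d$, whereas our transition persists as $d\to\infty$. The closest idea is due to Shen et al. (2022), who show that augmentation makes it harder for a network to fit the noise components of its inputs. In their setting this helps. We show that under label noise it helps only up to a threshold.

## 3 Theoretical results

### 3.1 Setting

Fix an integer $p\ge4$, nonzero integers $\nu_1,\dots,\nu_p$, and constants $\sigma>0$, $\delta\in(0,1)$, $A\ge1$. An input $x=(z,u)$ models a signal on a circle and has two independent parts.

- The *content* $z$ follows the uniform distribution $\mu$ on the unit sphere $\mathbb S$ of $\mathbb C^p=\mathbb R^{2p}$. Rotation by $\theta$ acts as $R_\theta z=(e^{\mathrm i\nu_1\theta}z^{(1)},\dots,e^{\mathrm i\nu_p\theta}z^{(p)})$.
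- The *texture* $u\sim\mathcal N(0,I_d/d)$ lists values at $d$ equally spaced positions. Rotation by $2\pi/k$ acts as the cyclic shift $S$ by $d/k$ positions.

Write $N=nk$. We assume $1\le k\le n^A$, $k\mid d$, and $d\ge N^{1+\delta}$.

Let $\varphi_{\omega,b}(z)=(\omega\cdot z-b)_+$ for $\omega\in\mathbb S$ and $b\in[-1,1]$. The variation seminorm $\|h\|_{\rm var}$ is the least total variation of a signed measure $\varrho$ such that $h-\int\varphi_{\omega,b}\,d\varrho$ is constant. The ground truth belongs to

$$\mathcal F=\{f^\star:\ \|f^\star\|_{\rm var}\le1,\ f^\star\circ R_\theta=f^\star\text{ for all }\theta\}.$$

We observe $n$ i.i.d. inputs with labels $y_i=f^\star(z_i)+\xi_i$, where the $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent. The augmented set consists of the inputs $x_{ij}=(z_{ij},u_{ij})=(R_{2\pi j/k}z_i,S^ju_i)$ for $0\le j<k$, each with label $y_i$.

A network of finite width and its weight norm are

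$$f(x)=b_0+\sum_m a_m(w_m\cdot z+v_m\cdot u+b_m)_+,\qquad \Omega(f)=\tfrac12\sum_m\big(a_m^2+|w_m|^2+|v_m|^2\big).$$

For $\tau>0$, let $\hat f_\tau$ be any minimizer of

$$\frac1N\sum_{i,j}(f(x_{ij})-y_i)^2+\tau\,\Omega(f).$$

Let $\hat f_0$ be any minimizer of $\Omega$ among networks that interpolate the augmented set. We always have $\Omega(f)\ge\sum_m|a_m|\,|(w_m,v_m)|$, with equality after rescaling the neurons. Compactness and Carathéodory's theorem then show that minimizers exist. Averaging a minimizer over the $k$ rotations gives an *invariant* minimizer.

We measure the error on a fresh input by

$$\mathbf{Risk}(f)=\mathbb E_x(f(x)-f^\star(z))^2\quad\ge\quad\mathbf{Risk}_1(f)=\big(\mathbb E_x|f(x)-f^\star(z)|\big)^2.$$

Constants depend only on $p,\nu,\sigma,\delta,A$. The symbol $\lesssim$ hides constants, and $\preceq$ hides powers of $\log n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in $k$, $d$ and $f^\star$.

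### 3.2 Main result

Define

$$\mathsf B=(nk)^{-1/2},\qquad \mathsf V=\min\Big\{\frac{k^{(p-1)/2}}n,\,1\Big\},\qquad \mathsf T=\frac{nk}d,\qquad \mathsf R=\mathsf B+\mathsf V+\mathsf T.$$

**Theorem 1 (Risk of the interpolating network).**

(a) *Let $f^\star\in\mathcal F$. If $k\le n^{2/(2p-1)}$, then w.h.p. every $\hat f_0$ satisfies $\mathbf{Risk}(\hat f_0)\preceq\mathsf R$. For any $k$, w.h.p. every invariant $\hat f_0$ satisfies $\mathbf{Risk}_1(\hat f_0)\preceq\mathsf R$.*

(b) *For any $k$, there is $f^\star\in\mathcal F$ such that w.h.p. every $\hat f_0$ satisfies $\mathbf{Risk}(\hat f_0)\ge\mathbf{Risk}_1(\hat f_0)\succeq\mathsf R$. If $k\ge n^{1/p+\delta}$, every $f^\star\in\mathcal F$ has this property.*

To decide whether interpolation is harmless, we compare it with weight decay. Put $\lambda_*=n^{-(p+1)/(2p)}$.

**Theorem 2 (Weight decay).** *Assume $d\ge N^{2+\delta}$.*

(a) *If $k\le n^{1/p-\delta}$, there is $f^\star\in\mathcal F$ such that w.h.p. $\mathbf{Risk}(\hat f_\tau)\succeq\mathsf B$ for all $\tau\ge0$ simultaneously.*

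(b) *If $k\ge n^{1/p}$ and $\tau=C_0\lambda_*$ for a large constant $C_0$, then for each $f^\star\in\mathcal F$, w.h.p. $\mathbf{Risk}(\hat f_\tau)\preceq\lambda_*$. Conversely, every estimator has $\mathbf{Risk}\gtrsim\lambda_*$ with probability at least $1/2$ for some $f^\star\in\mathcal F$.*

(c) *If $k\ge n^{1/p+\delta}$, then for each $f^\star\in\mathcal F$, w.h.p. every $\hat f_\tau$ with training error at most $(1-\delta)\sigma^2$ has $\mathbf{Risk}(\hat f_\tau)\succeq\mathsf V$.*

**Phase transition as a function of $k$.** For $k=n^\kappa$ and $d\ge N^{2+\delta}$, the worst-case risk has the following exponents in $n$.

| Rotations | Interpolator | Best $\tau\ge0$ | Interpolation is |
|---|---|---|---|
| $0\le\kappa\le\frac1p$ | $-\frac{1+\kappa}2$ | $-\frac{1+\kappa}2$ | harmless |
| $\frac1p<\kappa<\frac2{p-1}$ | $\frac{\kappa(p-1)}2-1$ | $-\frac{p+1}{2p}$ | harmful |
| $\kappa\ge\frac2{p-1}$ | $0$ | $-\frac{p+1}{2p}$ | harmful, with no polynomial rate |

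For $\kappa>2/(2p-1)$, the interpolator's entry is a lower bound for $\mathbf{Risk}$ and is exact for $\mathbf{Risk}_1$ of invariant minimizers.

**Bias-variance trade-off.** The proof shows that the texture acts on the content like weight decay of strength $(nk)^{-1/2}$. The term $\mathsf B$ is the bias of this implicit penalty, and $\mathsf V$ is the noise that it lets through. Augmentation weakens the penalty, so a moderate number of rotations is best. Neither term depends on $d$ or on the width, which separates the transition from double descent.

**The role of feature learning.** The next bound is an invariant analogue of a result of Parhi & Nowak (2023). Its rate is slower than $n^{-1/2}$, and hence slower than every rate in the harmless phase.

**Proposition 1.** *Every estimator that is linear in the labels, including kernel ridge regression with any fixed kernel, penalty and augmentation, satisfies $\sup_{f^\star\in\mathcal F}\mathbb E\,\mathbf{Risk}\gtrsim n^{-2/(p+1)}$.*

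## 4 Proof of the main result

Section 4.1 separates the cost of memorizing from the cost of representing the content. Section 4.2 turns this separation into risk bounds. Throughout, $n$ is large and statements about the data hold w.h.p.

**Notation.** Put $r=2p-2\ge6$ and $\lambda=\mathsf B$. Then $\mathbb S$ has dimension $r+1$, and $\mathsf V=\min\{k^{r/4}/n,1\}$. The letter $L$ denotes a power of $\log n$ that may change between lines. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to $\mu$.

We index vectors in $\mathbb R^N$ by $s=(i,j)$. We regard $y$, $\xi$, and functions evaluated at the $z_{ij}$ as such vectors. Let $U$ have rows $u_{ij}$, and set

$$\Gamma=UU^\top,\qquad\langle a,b\rangle=\frac{a^\top\Gamma^{-1}b}N,\qquad\|a\|_\Gamma^2=\langle a,a\rangle,\qquad\|a\|_N^2=\frac{|a|^2}N,\qquad\hat\sigma=\|\xi\|_\Gamma.$$

For a network $f$, define its content part, content error and memorized part by

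$$g(z)=f(z,0),\qquad D=g-f^\star,\qquad e_s=f(x_s)-g(z_s).$$

For $\gamma\in(0,1]$, we use a weighted variation seminorm, in the spirit of DeVore et al. (2025):

$$[h]_\gamma=\inf\Big\{\int\sqrt{\mu(\varphi_{\omega,b}>0)+\gamma}\;d|\varrho|\ :\ h-\int\varphi_{\omega,b}\,d\varrho\text{ is affine}\Big\}\le2\|h\|_{\rm var}.$$

### 4.1 The cost of memorization

**Lemma 1 (Texture Gram matrix).** *We have $\|\Gamma-I\|\le\eta:=C\sqrt{\mathsf T}$ and $\hat\sigma=\sigma+o(1)$. Moreover, $(\Gamma^{-1}\xi)_{ij}=\sigma'G_i$, where $\sigma'=\sigma+o(1)$ and $G\sim\mathcal N(0,I_n)$ is independent of $z_1,\dots,z_n$.*

Appendix B contains the proof. The next lemma is the core of the argument. A neuron that is nonlinear in the content is switched off on some samples. It therefore memorizes less efficiently, and this loss acts as a penalty on $g$.

**Lemma 2 (Cost of memorization).** *For all networks $f$ and all $\gamma\in[\log n/n,1]$,*

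$$\|e\|_\Gamma^2+\lambda^2\|g\|_{\rm var}^2\le(1+3\eta^2)\lambda^2\Omega(f)^2,\tag{1}$$

$$\langle\xi,e\rangle/\hat\sigma+c\lambda[g]_\gamma\le(1+3\eta^2+\gamma)\lambda\Omega(f).\tag{2}$$

*Conversely, for every $h$ and every $y'\in\mathbb R^N$, some network takes the values $y'$ on the augmented inputs and satisfies*

$$\lambda\Omega(f)\le\lambda\|h\|_{\rm var}+\|y'-h\|_\Gamma.\tag{3}$$

*Proof.* Let $\zeta\in\mathbb R^N$ satisfy $\zeta^\top\Gamma\zeta=1$. The ReLU is monotone and 1-Lipschitz, so neuron $m$ contributes $a_m\alpha_s\,v_m\cdot u_s$ to $e_s$ for some $\alpha_s\in[0,1]$. Define

$$H_m=\{z:\ w_m\cdot z+b_m\le0\},\qquad I_m=\{s:\ z_s\in H_m,\ a_m\zeta_s<0\}.$$

For $s\in I_m$, the neuron outputs zero at $(z_s,0)$, so $\alpha_sv_m\cdot u_s\ge0$. The corresponding term of $\zeta\cdot e$ is nonpositive. For an upper bound, we may therefore reset $\alpha_s=0$ on $I_m$. With $\beta_m=((1-\alpha_s)\zeta_s)_s$, we obtain

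$$\zeta\cdot e\le\sum_ma_m\,v_m\cdot U^\top(\zeta-\beta_m),\qquad|U^\top(\zeta-\beta_m)|^2\le1+3\eta^2-\tfrac12|\beta_m|^2.\tag{4}$$

For the second inequality, note that $\beta_m\cdot\zeta\ge|\beta_m|^2$. Hence

$$1-2\beta_m^\top\Gamma\zeta+\beta_m^\top\Gamma\beta_m\le1-(1-\eta)|\beta_m|^2+2\eta|\beta_m||\zeta|.$$

Now use $2\eta|\beta_m||\zeta|\le0.4|\beta_m|^2+2.5\eta^2|\zeta|^2$, $\eta\le0.1$ and $|\zeta|^2\le1/0.9$.

Choosing $\zeta\propto\Gamma^{-1}e$ in (4) gives $\|e\|_\Gamma\le\lambda\sqrt{1+3\eta^2}\sum_m|a_m||v_m|$. Also, $\|g\|_{\rm var}\le\sum_m|a_m||w_m|$. The triangle inequality in $\mathbb R^2$ yields (1).

For (2), choose $\zeta\propto\Gamma^{-1}\xi$, so that $\lambda\,\zeta\cdot e=\langle\xi,e\rangle/\hat\sigma$. For a class of bounded VC dimension, with probability $1-n^{-A-1}$, every set has probability at most twice its empirical frequency plus $C\log n/n$ (Boucheron et al., 2005, Theorem 5.1). For each $j$, apply this to the i.i.d. pairs $(z_{ij},G_i)$ and the sets $H\times\{\pm G>1\}$, where $H$ is a half-space. Since $|\beta_m|^2\ge\sum_{s\in I_m}\zeta_s^2$ and $\zeta_{ij}^2\asymp G_i^2/N$, we get

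$$\mu(H_m)\lesssim|\beta_m|^2+\log n/n.\tag{5}$$

The identity $(t)_+=t+(-t)_+$ writes the content part of neuron $m$ as an affine function plus a ReLU supported on $H_m$. Therefore

$$[g]_\gamma\lesssim\sum_m|a_m||w_m|\sqrt{\tfrac12|\beta_m|^2+\gamma}.$$

Combine this with (4) and the Cauchy–Schwarz inequality

$$|v_m|\sqrt{1+3\eta^2-\tfrac12|\beta_m|^2}+|w_m|\sqrt{\tfrac12|\beta_m|^2+\gamma}\le|(w_m,v_m)|\sqrt{1+3\eta^2+\gamma}$$

to obtain (2).

For (3), Carathéodory's theorem gives a finite network in $z$ that matches $h$ on the sample at cost at most $\|h\|_{\rm var}$. Add $(v\cdot u+b)_+-b$ with $v=U^\top\Gamma^{-1}(y'-h)$ and $b$ large. This costs $|v|=\|y'-h\|_\Gamma/\lambda$. ∎

We record two consequences. First, (3) with $h=f^\star$ gives, for every $\tau\ge0$,

$$\lambda\Omega(\hat f_\tau)\le\lambda\Omega(\hat f_0)\le\hat\sigma+\lambda,\qquad\mathbb E_x(\hat f_\tau(x)-g(z))^2\le\Omega(\hat f_\tau)^2/d\lesssim\mathsf T.\tag{6}$$

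Second, let $t=\|y-\hat f_\tau\|_N$, which is $O(1)$ by comparison with a constant network. Take any $h$ with $\|y-h\|_N\ge t$. Let $y'$ be the point on the segment from $h$ to $y$ with $\|y-y'\|_N=t$. The network in (3) has the same training error as $\hat f_\tau$, so

$$\lambda\Omega(\hat f_\tau)\le\lambda\|h\|_{\rm var}+\|y-h\|_\Gamma-(1-\eta)t.$$

On the other hand, $e=\xi-D-(y-\hat f_\tau)$, so $\langle\xi,e\rangle/\hat\sigma\ge\hat\sigma-\langle\xi,D\rangle/\hat\sigma-(1+\eta)t$. Inserting both bounds into (2) gives

$$c\lambda[g]_\gamma\le\langle\xi,D\rangle/\hat\sigma+\lambda\|h\|_{\rm var}+\|y-h\|_\Gamma-\hat\sigma+O(\gamma+\mathsf E).\tag{7}$$

Here $\mathsf E=\mathsf T$ when we consider only $\tau=0$, and $\mathsf E=\sqrt{\mathsf T}$ when we consider all $\tau\ge0$.

### 4.2 Proof of Theorem 1

We need four auxiliary lemmas, proved in Appendices A and B. Let $A_k$ average a function over the $k$ rotations, and let $A_\infty$ average over all rotations. Let $\Pi_j$ project onto the spherical harmonics of degree $j$. Let $\mathcal E_\ell$ be the space of even polynomials on $\mathbb S$ of degree at most $\ell$ that are invariant under all $R_\theta$. For integers $\ell\ge1$, put

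$$M_\ell=\ell^r(1+\ell/k),\qquad\varepsilon_\ell^2=\ell^{-4}(1+\ell/k),$$

$$|h|_{\ell,\gamma}=\Big(\sqrt{\frac{M_\ell}n}+\frac{M_\ell}n\Big)\|h\|_1+\Big(\frac{\varepsilon_\ell}{\sqrt n}+\frac1{n\sqrt\gamma}\Big)[h]_\gamma.$$

**Lemma 3 (Invariant harmonics).** *The following hold, including for $k=\infty$.*

(a) *A polynomial $P=A_kP$ of degree at most $\ell$ satisfies $\|P\|_\infty^2\lesssim M_\ell\|P\|_2^2$.*

(b) $\sum_{j>\ell}\|\Pi_jA_k\varphi_{\omega,b}\|_2^2\lesssim\mu(\varphi_{\omega,b}>0)\,\varepsilon_\ell^2$.

(c) *Smooth even functions satisfy $\|h\|_{\rm var}\lesssim\|h\|_{H^{p+1}}$. In particular, $\|h\|_{\rm var}\lesssim\ell^{p+1}\|h\|_2$ on $\mathcal E_\ell$.*

(d) $\dim\mathcal E_\ell\asymp\ell^r$.

**Lemma 4 (Correlation with noise).** *For fixed $\ell\le n$ and $\gamma\in[1/n,1]$,*

$$\mathbb E\sup_{|h|_{\ell,\gamma}\le1}\Big|\frac1n\sum_iG_i\,A_kh(z_i)\Big|\lesssim\log n.$$

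*Consequently, w.h.p. both $|\langle\xi,h\rangle|$ and $|\xi\cdot h|/N$ are at most $|h|_{\ell,\gamma}\log^2n$ for all $h$.*

**Lemma 5 (Memorizing with the content alone).** $\Omega(\hat f_0)\preceq n^{1/2+2/r}$.

**Lemma 6 (From sample to population).**

(a) *All $h$ satisfy $\|h\|_2^2\preceq\|h\|_N^2+n^{-1-2/(r+1)}\|h\|_{\rm var}^2$.*

(b) *For fixed $\ell,\gamma$ as in Lemma 4, all $h=A_kh$ satisfy $\|h\|_1\le\|h\|_N+|h|_{\ell,\gamma}\log^2n$.*

Call $k$ *moderate* if $k\le L_1n^{4/r}$. Here $L_1$ is a power of $\log n$ so large that Lemma 5 gives $\lambda\Omega(\hat f_0)=o(1)$ for all other $k$. For moderate $k$, our default choice is

$$\ell=\lceil k^{1/4}\log^3n\rceil,\qquad\gamma=k\log^8n/n.$$

Since $r\ge6$, we have $\gamma\le1$ and $\gamma\preceq\mathsf V$. Moreover, $M_\ell/n\preceq\mathsf V$, and the coefficient of $[h]_\gamma$ in $|h|_{\ell,\gamma}$ is $O(\lambda/\log^4n)$. Thus, for all $h$,

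$$|\langle\xi,h\rangle|\le|h|_{\ell,\gamma}\log^2n\le L\sqrt{\mathsf V}\,\|h\|_1+o(1)\,\lambda[h]_\gamma.\tag{8}$$

**Step 1: Upper bounds.** Let $k$ be moderate. The interpolator has $e=\xi-D$. Expanding the square in (1), and using (2) and (6), gives

$$X:=\|D\|_N^2+\lambda^2\|D\|_{\rm var}^2+\lambda[D]_\gamma\lesssim|\langle\xi,D\rangle|+\lambda+\mathsf T+\gamma.$$

We apply (8) and absorb its last term into $X$:

$$X+|\langle\xi,D\rangle|\preceq\sqrt{\mathsf V}\,\|D\|_1+\mathsf R.\tag{9}$$

If $k\le n^{2/(r+1)}$, then $n^{-1-2/(r+1)}\le\lambda^2$. Lemma 6(a) gives $\|D\|_2^2\preceq X\preceq\sqrt{\mathsf V}\|D\|_2+\mathsf R$, and so $\|D\|_2^2\preceq\mathsf R$.

Next let $\hat f_0$ be invariant, and let $k\le n^{4/r}/L_2$ for a large power $L_2$ of $\log n$. Terms of the form $L\sqrt{\mathsf V}\|D\|_1$ can then be absorbed into $\|D\|_1$. Lemma 6(b) and (8) give $\|D\|_1\lesssim\sqrt X+X$. With (9), we find $\|D\|_1\preceq(\sqrt{\mathsf V}\|D\|_1+\mathsf R)^{1/2}$, so $\|D\|_1^2\preceq\mathsf R$.

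For all larger $k$, moderate or not, we have $\mathsf V\succeq1$. Apply Lemma 6(b) with $\gamma=1$ and $\ell=\lfloor(n/\log^6n)^{1/r}\rfloor\le k$. The coefficient of $\|D\|_1$ on the right is $o(1)$, so

$$\|D\|_1\preceq\|D\|_N+n^{-1/2-2/r}\|D\|_{\rm var}\preceq1$$

by (1), (6) and Lemma 5. In all three cases, (6) transfers the bound from $g$ to $\hat f_0$. This proves part (a).

**Step 2: Noise enters the content.** We claim the following for a sufficiently large power $L_0$ of $\log n$.

> If $k\ge n^{1/(2p)}$ and $\lambda\|f^\star\|_{\rm var}+\mathsf E\le\mathsf V/L_0$, then every $\hat f_\tau$ under consideration with $t^2\le(1-\delta)\sigma^2$ has $\mathbf{Risk}_1\succeq\mathsf V$.

By (6), it suffices to show $\|D\|_1\succeq\sqrt{\mathsf V}$ with a logarithmic factor independent of $L_0$. As in Chatterjee (2014), we exhibit a saving in the objective that no function close to $f^\star$ can achieve.

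Let $k$ be moderate, and put $\ell_1=\lfloor c_1\min\{k^{1/4},n^{1/r}\}\rfloor$. Let $K$ be the reproducing kernel of $\mathcal E_{\ell_1}$ in $L^2(\mu)$, and let $J\asymp\ell_1^r$ be the dimension of this space. Lemma 3(a) gives $K(z,z)\lesssim J\lesssim n$. Define

$$P=\frac{\sigma'}n\sum_iG_iK(z_i,\cdot),\qquad Y=\|P\|_2^2=\langle\xi,P\rangle.$$

The variable $Y/\sigma'^2=n^{-2}\sum_{i,i'}G_iG_{i'}K(z_i,z_{i'})$ has mean $J/n$ and variance $O(J^2/n^3+J/n^2)$. Hence $Y\asymp J/n$. Similarly, $\mathbb E\|P/\sigma'\|_N^2\lesssim J/n+J^2/n^2$, so Markov's inequality gives $\|P\|_\Gamma^2\le Y\log n$.

Take $h=f^\star+P/\log n$. Then $\|y-h\|_N=\sigma+o(1)\ge t$, and

$$\|y-h\|_\Gamma\le\hat\sigma-\frac Y{2\hat\sigma\log n},\qquad\lambda\|P\|_{\rm var}\lesssim\lambda\ell_1^{r/2+2}\sqrt Y\lesssim\frac{\ell_1^2}{\sqrt k}\,Y\le c_1^2Y.$$

Fix $c_1$ small. Then $Y\asymp\mathsf V$, and (7) implies

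$$\mathsf V/\log n+\lambda[D]_\gamma\lesssim|\langle\xi,D\rangle|+\lambda\|f^\star\|_{\rm var}+\gamma+\mathsf E.$$

The ratio $\gamma/\mathsf V$ is polynomially small, since $k\ge n^{1/(2p)}$ and $r\ge6$. So the last three terms are negligible, and (8) gives $\|D\|_1\succeq\sqrt{\mathsf V}$.

If $k$ is not moderate, (1) gives $\|e\|_\Gamma=o(1)$. Hence $\|\xi-D\|_\Gamma\le t+o(1)$, and

$$\langle\xi,D\rangle\ge\hat\sigma(\hat\sigma-t-o(1))\gtrsim1.$$

Apply Lemma 4 with $\gamma=1$ and $\ell=\lceil Ln^{1/r}\rceil\le k$. For $L$ large enough, Lemma 5 shows that the term containing $[D]_1$ is $o(1)$. Since $M_\ell\preceq n$, we get $\|D\|_1\succeq1$.

**Step 3: Signal is lost to the texture.** After enlarging $L_0$, we claim the following.

> If $\mathsf V+\mathsf E\le\lambda/L_0$, then for some $f^\star\in\mathcal F$, every $\hat f_\tau$ under consideration has $\mathbf{Risk}_1\succeq\lambda$.

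Let $L_3$ be a large power of $\log n$. Choose $\ell_2$ so that $b:=c\,\ell_2^{-(p+1)}$ satisfies $b^2\asymp\lambda/L_3$. By Lemma 3(d), the orthogonal complement of $\mathcal E_{\lfloor\ell_2/C\rfloor}$ in $\mathcal E_{\ell_2}$ has dimension of order $\ell_2^r$. Draw $F$ uniformly from its unit sphere.

On this subspace, Lemma 3(a,b) with $k=\infty$ bounds the norms of two families of functionals. Point evaluations have norm $O(\ell_2^{r/2})$. Integration against $\varphi_{\omega,b'}/\sqrt{\mu(\varphi_{\omega,b'}>0)+\gamma}$ has norm $O(\ell_2^{-2})$. Concentration on the sphere and a union bound over nets of polynomial size therefore give an $F$ with

$$\|F\|_2=1,\qquad\|F\|_\infty\preceq1,\qquad\Big|\int hF\,d\mu\Big|\preceq b\,[h]_\gamma\quad\text{for all }h.$$

The last bound uses that $F$ is orthogonal to affine functions. By Lemma 3(c), $f^\star=bF$ belongs to $\mathcal F$.

Apply (7) with $h=0$, which is allowed because the zero network has no cost. We have $\|\xi+f^\star\|_\Gamma\le\hat\sigma+\langle\xi,f^\star\rangle/\hat\sigma+\|f^\star\|_\Gamma^2/(2\hat\sigma)$. The two inner products combine to $\langle\xi,g\rangle$, and (8) gives

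$$\lambda[g]_\gamma\preceq\sqrt{\mathsf V}\,\|g\|_1+b^2+\mathsf V+\mathsf E.$$

Suppose that $\|D\|_1\le b/(2\|F\|_\infty)$. Then $\|g\|_1\le2b$ and $\int gF\,d\mu\ge b/2$, so $[g]_\gamma\succeq1$. For $L_0\ge L_3$, it follows that $\lambda\preceq b^2$, with a logarithmic factor independent of $L_3$. This is false for $L_3$ large. Hence $\|D\|_1\succeq b$, and (6) proves the claim for $L_0$ large enough.

**Step 4: The texture affects test points.** We claim the following.

> If $\mathsf V\le n^{-\delta/2}$, then $\mathbf{Risk}_1(\hat f_0)\gtrsim\mathsf T$ for every $f^\star\in\mathcal F$.

If $\|D\|_1\ge1$, this follows from (6). Otherwise (9) gives $\langle\xi,D\rangle=o(1)$. Take $\zeta\propto\Gamma^{-1}\xi$ in (4), so that $\lambda\,\zeta\cdot e=\hat\sigma+o(1)$. Define the unit vector $v_0=U^\top\zeta$ and, for neurons with $a_mv_m\ne0$,

$$q_m=\lambda|a_m||v_m|/\hat\sigma,\qquad\bar v_m=\operatorname{sign}(a_m)\,v_m/|v_m|.$$

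By (6) and (4),

$$\sum_mq_m\le1+o(1),\qquad1-o(1)\le\sum_mq_m\,\bar v_m\cdot(v_0-U^\top\beta_m)\le\sum_mq_m\big(1+2\eta^2-\tfrac14|\beta_m|^2\big).$$

Hence $\sum q_m=1+o(1)$, $\sum q_m|\beta_m|^2=o(1)$, and $\sum q_m(1-\bar v_m\cdot v_0)=o(1)$. By (5), also $\sum q_m\mu(H_m)=o(1)$.

For a centered Gaussian $Z$ and a Lipschitz function $\Phi$,

$$\mathbb E[\Phi(Z)\operatorname{sign}Z]=\int\Phi'(s)\Pr(Z>|s|)\,ds=\mathbb E|Z|\;\mathbb E\,\Phi'(\tilde Z),$$

where $\tilde Z$ is symmetric. Apply this to $Z=v_0\cdot u$ for a test input, conditionally on $z$ and the rest of $u$. We get

$$\mathbb E_x\big[(\hat f_0-f^\star)\operatorname{sign}(v_0\cdot u)\big]=\sqrt{\frac2{\pi d}}\;\frac{\hat\sigma}\lambda\sum_mq_m(\bar v_m\cdot v_0)\,\vartheta_m.$$

Here $\vartheta_m$ is the probability that neuron $m$ is active under a symmetric texture distribution, so $(1-\mu(H_m))/2\le\vartheta_m\le1$. The sum is at least $1/2-o(1)$. Thus $\mathbf{Risk}_1\gtrsim1/(\lambda^2d)=\mathsf T$.

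**Step 5: Completing the proof.** Take $\tau=0$ and distinguish three cases.

1. If $\mathsf T\ge(\mathsf B+\mathsf V)/(4L_0^2)$, then $\mathsf V\le n^{-\delta/2}$ and Step 4 applies.
2. Otherwise, if $\mathsf V\le\mathsf B/(2L_0)$, then Step 3 applies.
3. In the remaining case, $k\succeq n^{1/p}$ and $\mathsf T\le3\mathsf V/(4L_0)$. Step 2 applies with $f^\star=0$.

Each case gives $\mathbf{Risk}_1\succeq\mathsf R$. If $k\ge n^{1/p+\delta}$, then $\mathsf B/\mathsf V$ is polynomially small. Case 2 then cannot occur, and in case 3 every $f^\star\in\mathcal F$ is allowed. This proves part (b). ∎

## 5 Summary and outlook

We proved that the number of augmented rotations decides whether a minimum-norm ReLU network interpolates harmlessly. Rotations first reduce the bias of the implicit penalty, until the interpolator becomes minimax optimal. Further rotations push label noise into the features that carry the signal.

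Several questions remain open. Our results concern global minimizers, and we do not analyze gradient descent or deeper networks. We require $d\gg nk$ and a fixed content dimension. For $k>n^{2/(2p-1)}$, we have no matching upper bound in squared error, although the phase transition does not depend on one.

## A Invariant functions on the sphere

Since no frequency vanishes, every $z\in\mathbb S$ satisfies

$$|R_\theta z-z|\asymp|\theta|\qquad\text{for }|\theta|\le\pi/\max_l|\nu_l|.\tag{10}$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$.

### A.1 Proof of Lemma 3

(a) By Bernstein's inequality on great circles, $|P|\ge\|P\|_\infty/2$ within geodesic distance $1/(2\ell)$ of a maximizer of $|P|$. The same holds around each rotated copy of that maximizer. By (10), at least $c\min\{\ell,k\}$ of these balls are disjoint. Hence $\|P\|_2^2\gtrsim\|P\|_\infty^2\min\{\ell,k\}\,\ell^{-(r+1)}$.

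(b) Let $P_j^{(a)}$ be the degree-$j$ Gegenbauer polynomial of the $a$-dimensional sphere, normalized by $P_j^{(a)}(1)=1$. We use three classical facts (Szegő, 1975, Sections 4.7 and 7.32):

$$\frac d{dt}\Big[(1-t^2)^{a/2}P_{j-1}^{(a+2)}(t)\Big]=-a(1-t^2)^{a/2-1}P_j^{(a)}(t),$$

$$|P_j^{(a)}(\cos\rho)|\lesssim((1+j)\sin\rho)^{-(a-1)/2},\qquad|P_j^{(a)}(0)|\asymp(1+j)^{-(a-1)/2}\ \text{ for even }j.$$

Write $b=\cos\rho$. For $j\ge2$, two integrations by parts give the Funk–Hecke coefficient of $(t-b)_+$:

$$c_j(\rho)=C\int_b^1(t-b)P_j^{(r+1)}(t)(1-t^2)^{(r-1)/2}dt=C'(\sin\rho)^{r+3}P_{j-2}^{(r+5)}(\cos\rho).$$

It follows that

$$c_j(\rho)^2\lesssim(\sin\rho)^{r+2}j^{-(r+4)}\lesssim\mu(\varphi_{\omega,b}>0)\,j^{-(r+4)}.$$

Let $Z_j$ be the reproducing kernel of the $A_k$-invariant harmonics of degree $j$. Then $\|\Pi_jA_k\varphi_{\omega,b}\|_2^2=c_j(\rho)^2Z_j(\omega,\omega)$. By (a), $\sum_{j\le2\ell'}Z_j(\omega,\omega)\lesssim M_{\ell'}$. Summing over the blocks $\ell'<j\le2\ell'$ for $\ell'=\ell,2\ell,4\ell,\dots$ proves (b).

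(c) This argument follows Bach (2017). For even $j$, we have $|c_j(\pi/2)|\asymp(1+j)^{-(p+1)}$. An even $h$ therefore equals $\int a(\omega)\varphi_{\omega,0}\,d\mu(\omega)$ with $a=\sum_{j\text{ even}}\Pi_jh/c_j(\pi/2)$. Finally, $\|a\|_1\le\|a\|_2\lesssim\|h\|_{H^{p+1}}$.

(d) The upper bound follows from (a) with $k=\infty$, by integrating the diagonal of the reproducing kernel. For the lower bound, the complex even polynomials of degree at most $\ell/2$ form a space of dimension $\gtrsim\ell^{r+1}$. This space splits into $O(\ell)$ subspaces, on each of which $R_\theta$ acts by a character. One of them has dimension $\gtrsim\ell^r$. Multiply it by the conjugate of one of its nonzero elements. This maps it injectively into the complexification of $\mathcal E_\ell$. ∎

### A.2 Proof of Lemma 5

Let $O_i=\{\pm R_\theta z_i:\theta\in\mathbb R\}$. Let $\Delta_i$ be the distance from $O_i$ to the union of the other $O_{i'}$, capped at one. An $s$-neighborhood of such an orbit has measure $O(s^r)$, so $\Pr(\Delta_i<s)\lesssim ns^r$. Since $r>4$, this gives $\mathbb E\Delta_i^{-4}\lesssim n^{4/r}$.

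Average the function $\chi(6|z-z_i|/\Delta_i)$ over the group $\{\pm R_\theta\}$. By (10), the average is $\gtrsim\Delta_i$ at $z_i$. Also by (10), only an $O(\Delta_i)$ fraction of the group contributes at any point. Dividing by the value at $z_i$ gives an even invariant function $h_i$ with three properties:

- it equals one on $O_i$;
- it is supported within distance $\Delta_i/3$ of $O_i$;
- its derivatives of order $j\le p+1$ are $O(\Delta_i^{-j})$.

The supports are disjoint. Lemma 3(c) and Markov's inequality give

$$\Big\|\sum_i\xi_ih_i\Big\|_{\rm var}^2\lesssim\sum_i\xi_i^2\Delta_i^{r-2(p+1)}=\sum_i\xi_i^2\Delta_i^{-4}\preceq n^{1+4/r}.$$

The function $h=f^\star+\sum_i\xi_ih_i$ interpolates the augmented set, so (3) completes the proof. ∎

## B Concentration

### B.1 Proof of Lemma 1

The shift $S$ has eigenvalues $e^{2\pi\mathrm il/k}$, with spectral projections $W_l$ of rank $d/k$. For $a\in\mathbb R^N$, put $\hat a_{il}=\sum_ja_{ij}e^{2\pi\mathrm ijl/k}$. Then

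$$|U^\top a|^2=\sum_l\Big|\sum_i\hat a_{il}W_lu_i\Big|^2,\qquad\sum_{i,l}|\hat a_{il}|^2=k|a|^2.$$

For each $l$, the vectors $\sqrt k\,W_lu_i$ are i.i.d. isotropic real or complex Gaussians in dimension $d/k$, with expected squared norm one. By the standard singular value bound, their Gram matrix is within $C\sqrt{nk/d}$ of the identity with probability $1-2e^{-n}$. A union bound over $l$ proves $\|\Gamma-I\|\le\eta$. Since $\eta=o(1)$, also $\hat\sigma=\sigma+o(1)$.

On vectors that are constant in $j$, the matrix $\Gamma$ acts as the $n\times n$ Wishart matrix $\Gamma_0=(k\,W_0u_i\cdot W_0u_{i'})_{i,i'}$. This matrix is independent of $\xi$, and its law is invariant under orthogonal conjugation. Thus $\Gamma_0^{-1}\xi\in\mathbb R^n$ has a rotation-invariant law and is independent of the $z_i$. Multiplying its direction by an independent chi variable with $n$ degrees of freedom gives $G$. Finally, $\sigma'=|\Gamma_0^{-1}\xi|/|G|=\sigma+o(1)$. ∎

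### B.2 Proof of Lemma 4

Let $Q=\sum_j\chi(j/\ell)\Pi_j$. This operator reproduces polynomials of degree at most $\ell$ and is bounded on $L^\infty$ uniformly in $\ell$ (Dai & Xu, 2013, Section 2.6). We split $A_kh=QA_kh+(I-Q)A_kh$.

The first part equals $\int\tilde K(\cdot,z')h(z')\,d\mu(z')$, where $\tilde K$ is the kernel of $QA_k$. By Lemma 3(a), each $\tilde K(\cdot,z')$ has $L^2$ norm $O(\sqrt{M_\ell})$ and supremum norm $O(M_\ell)$.

The operator $(I-Q)A_k$ annihilates affine functions. So the second part is a signed mixture, of mass arbitrarily close to $[h]_\gamma$, of the functions

$$(I-Q)A_k\varphi_{\omega,b}\big/\sqrt{\mu(\varphi_{\omega,b}>0)+\gamma}.$$

These have $L^2$ norm $O(\varepsilon_\ell)$ by Lemma 3(b), and supremum norm $O(\gamma^{-1/2})$.

Both families depend on boundedly many parameters, with Lipschitz constants polynomial in $n$. They therefore have $n^{-2}$-nets of polynomial size in supremum norm. For such a family, with $L^2$ bound $s_2$ and supremum bound $s_\infty$, Bernstein's concentration inequality and a union bound give

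$$\mathbb E\sup_F\Big|\frac1n\sum_iG_iF(z_i)\Big|\lesssim\Big(\frac{s_2}{\sqrt n}+\frac{s_\infty}n\Big)\log n.$$

This proves the bound in expectation. The consequences follow from Markov's inequality, because

$$\langle\xi,h\rangle=\frac{\sigma'}n\sum_iG_iA_kh(z_i),\qquad\frac{\xi\cdot h}N=\frac1n\sum_i\xi_iA_kh(z_i).\qquad∎$$

### B.3 Proof of Lemma 6

(a) We use Theorem 1 of Srebro et al. (2010) for the squared loss. It implies the following for a class bounded by $s_\infty$ with worst-case Rademacher complexity $\mathfrak R$. With probability $1-n^{-A-1}$, all members satisfy

$$\|h\|_2^2\le\frac2n\sum_ih(z_i)^2+C\Big(\mathfrak R^2\log^3n+\frac{s_\infty^2\log n}n\Big).$$

Choose $\ell^{r+1}\asymp n/\log^5n$, and consider the class $\{\|h\|_2\le1,\ \|h\|_{\rm var}\le\ell^{(r+3)/2}\}$. The function $Qh$ lies in the $L^2$ unit ball of the polynomials of degree at most $2\ell$, whose reproducing kernel has diagonal $O(\ell^{r+1})$. Since $\varphi_{\omega,b}$ is 1-Lipschitz, Jackson's inequality gives $\|(I-Q)\varphi_{\omega,b}\|_\infty\lesssim1/\ell$. Using a net for these functions, we obtain

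$$s_\infty^2\lesssim\ell^{r+1},\qquad\mathfrak R^2\lesssim\ell^{r+1}\log n/n.$$

The remainder term above is therefore at most $1/2$. Rescaling an arbitrary $h$ into the class gives

$$\|h\|_2^2\le\frac4n\sum_ih(z_i)^2+\ell^{-(r+3)}\|h\|_{\rm var}^2.$$

Apply this to each of the $k$ rotated samples, take a union bound, and average.

(b) For $h=A_kh$, we have $\frac1n\sum_i|h(z_i)|\le\|h\|_N$. Symmetrization, contraction, the comparison of Rademacher with Gaussian averages, and Lemma 4 give

$$\mathbb E\sup\Big\{\|h\|_1-\frac1n\sum_i|h(z_i)|\ :\ h=A_kh,\ |h|_{\ell,\gamma}\le1\Big\}\lesssim\log n.$$

Markov's inequality and homogeneity finish the proof. ∎

## C Weight decay and minimax bounds

### C.1 Proof of Theorem 2

The assumption on $d$ gives $\sqrt{\mathsf T}\le\lambda n^{-\delta/2}$. Parts (a) and (c) are therefore the claims of Steps 3 and 2, respectively, with $\mathsf E=\sqrt{\mathsf T}$.

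For the upper bound in (b), note that $\lambda\le\lambda_*$, and write $\Omega=\Omega(\hat f_\tau)$. Comparison with $f^\star$ gives $t^2+\tau\Omega\le\|\xi\|_N^2+\tau$. In particular, $t\lesssim1$ and $\lambda\Omega\le\tau\Omega\lesssim1$. By (1), for $C_0$ large,

$$\|\xi-D\|_N^2\le(t+2\lambda\Omega)^2\le t^2+C\lambda\Omega\le t^2+\tau\Omega/2.$$

Hence

$$\|D\|_N^2+\tau\Omega/2\le2\,\xi\cdot D/N+\tau.$$

Apply Lemma 4 with $\gamma=1$ and $\ell=\lceil n^{1/(4p)}\log^2n\rceil\le k$. For this choice, $M_\ell/n\preceq\lambda_*$ and $\varepsilon_\ell/\sqrt n+1/n\lesssim\lambda_*/\log^4n$. Since $\|D\|_{\rm var}\le\Omega+1$, we obtain

$$\|D\|_N^2+\lambda_*\|D\|_{\rm var}\preceq\sqrt{\lambda_*}\,\|D\|_2+\lambda_*.$$

Moreover, $n^{-1-2/(r+1)}\le\lambda_*^2$ and $\lambda_*\|D\|_{\rm var}\lesssim1$. Lemma 6(a) now gives $\|D\|_2^2\preceq\sqrt{\lambda_*}\|D\|_2+\lambda_*$. Together with (6), this proves $\mathbf{Risk}\preceq\lambda_*$.

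For the lower bound in (b), Lemma 3(c) shows that $\mathcal F$ contains the $L^2$ ball of radius $b=c\ell^{-(p+1)}$ in $\mathcal E_\ell$. This ball contains $2^{\dim\mathcal E_\ell}$ points at mutual distance at least $b/2$. The corresponding data distributions have pairwise Kullback–Leibler divergence at most $2nb^2/\sigma^2$. For $\ell=\lceil Cn^{1/(4p)}\rceil$ with $C$ large, this is at most $\frac14\log(2^{\dim\mathcal E_\ell})$. Fano's inequality gives $\mathbf{Risk}\gtrsim b^2\asymp\lambda_*$ with probability at least $1/2$ for one of these points. ∎

### C.2 Proof of Proposition 1

Draw $f^\star=\pm A_\infty\varphi_{\omega,0}\in\mathcal F$ with a uniform sign and a uniform $\omega$. Its covariance operator has eigenvalue $c_j(\pi/2)^2$ on the invariant harmonics of degree $j$. For $\ell\asymp n^{1/(2p+2)}$, it therefore dominates $c/n$ times the projection onto $\mathcal E_\ell$.

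The average risk of a linear estimator depends on a centered prior only through its covariance, and is monotone in that covariance. It is thus at least the Bayes risk under the Gaussian prior $\mathcal N(0,(c/n)I)$ on $\mathcal E_\ell$. Let $\Psi$ be the design matrix of an orthonormal basis of $\mathcal E_\ell$, so that $\mathbb E\,\Psi^\top\Psi=nI$. By Jensen's inequality and Lemma 3(d), this Bayes risk is

$$\mathbb E\operatorname{Tr}\Big[\Big(\frac nc\,I+\frac{\Psi^\top\Psi}{\sigma^2}\Big)^{-1}\Big]\gtrsim\frac{\ell^r}n\asymp n^{-2/(p+1)}.\qquad∎$$
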